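\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\LS}{\operatorname{LS}}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\bgam}{\boldsymbol\gamma}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
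\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\allowdisplaybreaks

\title{Minimax testing of independence for Gaussian populations\\ under missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

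\begin{document}
\maketitle

\begin{abstract}
With complete Gaussian data, independence between a fixed number of variables and an $S$-dimensional vector can be tested at squared correlation of order $\sqrt S/n$, whatever the unknown covariance matrix, once $n$ exceeds $S$ by a fixed proportion. We determine what remains of this when $n\ge S$ and entries are missing independently, with observation probabilities bounded away from zero. Dependence is measured by the share of variance that the observed entries explain. Over all covariance matrices, the detection boundary has a phase transition. If the expected number of complete cases is at least $(1+\varepsilon)S$, the boundary is still of order $\sqrt S/n$. If it is at most $(1-\varepsilon)S$, the boundary jumps to $\min\{1,S(1+m)/n\}$, up to logarithmic factors, where $m$ is the expected number of missing entries in one observation. At a fixed missing rate, the required sample size thus rises from $S$ to $S^2$, up to logarithmic factors. The hard populations have condition number at most $n^3$, and there is no loss when the condition number is bounded. The same quantity governs the estimation, within a constant factor, of the eigenvalues of the observed covariance blocks. For polynomially bounded condition numbers, we give a polynomial-time estimator and test that attain these rates up to logarithmic factors.
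\end{abstract}

\section{Introduction}
Many studies record a few variables of primary interest together with a long vector of other measurements. Whether the two groups are related at all is usually the first question asked. It has to be answered without knowing the covariance matrix of the long vector, whose coordinates are often nearly collinear. In high dimensions it also has to be answered from incomplete data, because even a small missing rate leaves few observations intact.

For complete Gaussian data, the unknown covariance matrix causes no difficulty. Tests based on multiple or canonical correlations are invariant under linear transformations of each group \cite{And03}, and their high-dimensional versions are well understood \cite{BDP19}. If the long vector has dimension $S$, the smallest detectable squared correlation has order $\sqrt S/n$ \cite{ITV10,VV10}. This holds uniformly over all covariance matrices as soon as $n\ge(1+\varepsilon)S$. Ignorance of the covariance matrix becomes costly only when the dimension reaches the sample size \cite{KV18,VG18}.

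Missing entries destroy the invariance. Eaton and Kariya \cite{EK83} studied optimal tests for block patterns, which keep part of it. For scattered patterns, much of the high-dimensional literature works with the sample covariance matrix of the zero-filled data. Lounici \cite{Lou14} and Cai and Zhang \cite{CZ16} bounded the error of estimators built from it, and its spectrum was analysed by Jurczak and Rohde \cite{JR17} and by Li et al.\ \cite{LPYZ24}. The error bounds are absolute, so they give relative accuracy only when $n$ grows polynomially with the condition number. Treating each pattern separately, as is done for prediction in \cite{ABDS22}, avoids this dependence, but the number of patterns can be exponential.

Recently, Cheng, Li, Yin and Zhang \cite{CLYZ26} derived the limiting eigen-structure of the zero-filled sample covariance matrix for a spiked population in which each coordinate has its own observation probability. They used it to test whether a block $\bx_N$ of fixed dimension is independent of the remaining block $\bx_S$, and proved consistency against a fixed alternative involving finitely many coordinates. Other independence tests for high-dimensional incomplete data appear in \cite{CMR26}. These works leave open how much dependence any test needs in order to detect it. To our knowledge, no detection boundary was known for this problem when the covariance matrix is unrestricted.

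We find this boundary, up to logarithmic factors, for Gaussian populations under the missing mechanism of \cite{CLYZ26}, with $n\ge S$ and observation probabilities bounded away from zero. Dependence is measured by the share $\rho$ of the variance of $\bx_N$ that is explained by the \emph{observed} entries of $\bx_S$. A test is therefore never asked to find dependence that sits in deleted entries. Let $\pi$ be the probability that $\bx_S$ is fully observed and let $m$ be its expected number of missing entries. The boundary is
\[
\frac{\sqrt S}{n}\quad\text{if } n\pi\ge(1+\varepsilon)S,
\qquad\qquad
\min\Big\{1,\frac{S(1+m)}{n}\Big\}\quad\text{if } n\pi\le(1-\varepsilon)S,
\]
up to constants in the first case and up to logarithmic factors in the second. So the complete cases decide the difficulty of the problem, even when they form a negligible part of the sample. When they fall short of the dimension, each missing entry per observation costs about $S$ further observations. In the regime $S/n\to c_0\in(0,1)$ with $m\to\infty$, there are populations in which the observed entries predict a component of $\bx_N$ almost perfectly, and yet no test has asymptotic power above its level.

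The loss needs both missing entries and an unknown, badly conditioned covariance matrix. It disappears if the covariance matrix of $\bx_S$ is known or has bounded condition number, and it is fully present at condition number $n^3$. We also show that $S(1+m)/n$ is, up to logarithmic factors and for polynomial condition numbers, the fraction of patterns on which the eigenvalues of the observed covariance block cannot be estimated within a constant factor. As an application of our estimator, we obtain a polynomial-time test whose dependence on the condition number is only logarithmic.

Several of our tools have earlier sources. The lower bound combines the disjoint blocks of the ``tribes'' function \cite{BL85} with additive secret sharing and an erasure code. Quadratic sample sizes also arise, for a different reason, in noiseless matrix completion with few entries per column \cite{PBN16}. The general upper bound treats the missing entries of $4S$ observations as the only nuisance parameters, and then counts sign patterns as in \cite{War68,GJ95}. The efficient estimator combines the weighted least squares step of \cite{And73} with a chain of ridge levels, as in \cite{KLMMS17} and in the recursive preconditioning of \cite{KLSU19}. Its new feature is a rule that discards the patterns that have not been learned.

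The rest of the paper is arranged as follows. Section \ref{sec2} gives the model and the main results. Section \ref{sec3} describes the efficient test and the consequences for spiked populations. The theorems are proved in Section \ref{sec4}, and the auxiliary lemmas are collected in Section \ref{sec5}.

We write $\|\c\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order. Symmetric matrices carry the trace inner product, and a superscript $+$ denotes the pseudo-inverse. For $O\subset\{1,\dots,S\}$, $\bA_{OO}$ is the principal submatrix of $\bA$, and $\bK_O(\bA)$ is $(\bA_{OO})^{-1}$ padded with zeros to size $S\times S$. Thus $\bK_O(\bA)\bx_S$ depends only on the entries in $O$.

\section{Model assumptions and main results}\label{sec2}
Let $\bx=(\bx_N^T,\bx_S^T)^T$ have dimension $p=N+S$, mean zero and covariance matrix
\[
\bSig=\begin{pmatrix}\bSig_N&\bGam^T\\ \bGam&\bSig_S\end{pmatrix}.
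\]
We number the coordinates of $\bx_S$ by $1,\dots,S$. Coordinate $i$ is observed with probability $\theta_i$, and $O\subset\{1,\dots,S\}$ denotes the set of observed coordinates of $\bx_S$, which we call the pattern. The data are $n$ independent incomplete observations, with patterns $O_1,\dots,O_n$. We test $H_0:\bGam=\mathbf 0$.

\begin{description}
\item[Assumption a:] $N$ is fixed, $S\to\infty$ and $n\ge S$. Otherwise $n$ and the $\theta_i$ may depend on $S$ in any way.
\item[Assumption b:] $\bx$ is Gaussian, and $\bSig$ is positive definite and unknown.
\item[Assumption c:] The $p$ observation indicators are independent of each other and of $\bx$, and $\theta_i\ge\theta_0$ for a constant $\theta_0>0$.
\end{description}

Fix $\varepsilon,\delta\in(0,1)$. The positive constants $c,C$ depend only on $N,\theta_0,\varepsilon,\delta$ and may change from line to line. All statements are for sufficiently large $S$. Put
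\[
\pi=\prod_{i=1}^S\theta_i,\qquad m=\sum_{i=1}^S(1-\theta_i).
\]
The strength of the dependence is
\begin{equation}\label{rho}
\rho(\bSig)=\max_{\bu\ne\mathbf 0}\frac{\Var\big(\E[\bu^T\bx_N\mid O,\bx_O]\big)}{\Var(\bu^T\bx_N)}
=\lambda_{\max}\Big(\bSig_N^{-1}\bGam^T\,\E[\bK_O(\bSig_S)]\,\bGam\Big).
\end{equation}
It vanishes exactly under $H_0$. Without missing entries it equals the largest squared canonical correlation $R^2=\lambda_{\max}(\bSig_N^{-1}\bGam^T\bSig_S^{-1}\bGam)$, and in general $\rho\le R^2<1$.

For $1\le\kappa<\infty$, let $\cP_\kappa$ be the set of positive definite $\bSig$ with $\kappa^{-1}\bI\preceq\bSig_S\preceq\bI$. Let $\cP_\infty$ be the set of all positive definite $\bSig$. The detection boundary $\rho^*(\kappa)$ is the infimum of those $r\in(0,1]$ for which some test $\varphi$ satisfies
\begin{equation}\label{risk}
\sup_{\bSig\in\cP_\kappa,\ \bGam=\mathbf 0}\E\varphi+\sup_{\bSig\in\cP_\kappa,\ \rho(\bSig)\ge r}\E(1-\varphi)\le\delta,
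\end{equation}
where an empty supremum is zero.

We first record that missing entries are harmless if $\bSig_S$ is known within a constant factor. The proof adapts the arguments for complete data in \cite{ITV10,ZC11}.

\begin{proposition}\label{pro1}
Under assumptions (a)--(c), $\rho^*(\kappa)\ge c\sqrt S/n$ for every $\kappa\ge1$. Conversely, fix $L\ge1$ and suppose that a matrix $\bA$ with $L^{-1}\bSig_S\preceq\bA\preceq L\bSig_S$ is given. Then there is a test whose two error probabilities add up to at most $\delta$ for $\rho\ge C_L\sqrt S/n$, where $C_L$ also depends on $L$. In particular, $\rho^*(\kappa)\asymp\sqrt S/n$ for bounded $\kappa$.
\end{proposition}

The main result describes the boundary without such knowledge.

\begin{thm}\label{thm1}
Under assumptions (a)--(c), the following hold.
\begin{enumerate}
\item[(i)] If $n\pi\ge(1+\varepsilon)S$, then $c\sqrt S/n\le\rho^*(\kappa)\le C\sqrt S/n$ for all $1\le\kappa\le\infty$.
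\item[(ii)] If $n\pi\le(1-\varepsilon)S$, then for all $n^3\le\kappa\le\infty$,
\[
c\min\Big\{1,\ \frac Sn\Big(1+\frac{m}{\log(en/S)}\Big)\Big\}\le\rho^*(\kappa)\le C\,\frac{S(1+m)\log n}{n}.
\]
\end{enumerate}
The upper bound in (ii) holds for every value of $\pi$.
\end{thm}

\begin{remark}
Two examples show the size of the effect in $\cP_\infty$.

\textit{Example 1.} Let $\theta_i=\theta<1$ be fixed. The number of observations needed to detect a fixed $\rho\in(0,1)$ lies between constant multiples of $S^2/\log S$ and $S^2\log S$. With complete data, $2S$ observations are enough.

\textit{Example 2.} Let $n=\lceil S^a\rceil$ with $a>1$, and let $\theta_i=1-t(\log S)/S$. The boundary has order $S^{1/2-a}$ for $t<a-1$ and equals $S^{1-a+o(1)}$ for $t>a-1$. A logarithmic number of missing entries per observation thus makes the exponent jump by $1/2$.
\end{remark}

The lower bound in (ii) holds in a strong form. For a sufficiently small $c$, define
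\begin{equation}\label{rn}
r_n=1-\exp\Big\{-c\,\frac Sn\Big(1+\frac m{\log(en/S)}\Big)\Big\}.
\end{equation}

\begin{thm}\label{thm2}
Under assumptions (a)--(c), suppose that $n\pi\le(1-\varepsilon)S$, and fix any positive definite $\bSig_N$. There are two priors on the members of $\cP_{n^3}$ with this $\bSig_N$ such that $\bGam=\mathbf 0$ under the first and $\rho(\bSig)\ge(1-o(1))r_n$ under the second, while the two resulting laws of the data have total variation distance $o(1)$. This remains true if $\bx_N$ is always observed. The same statement holds, for another pair of priors, with $R^2\ge1-o(1)$ in place of the bound on $\rho$.
\end{thm}

\begin{remark}
The last assertion explains why we use \eqref{rho}. If alternatives were defined through $R^2$, no test would have uniform power before $n\pi$ reaches $(1-\varepsilon)S$. At a fixed missing rate this takes exponentially many observations.
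\end{remark}

We turn to the eigen-structure of $\bSig_S$. If $n\pi\ge(1+\varepsilon)S$, the sample covariance matrix of the complete cases is within a constant factor of $\bSig_S$ in the Loewner order, with probability tending to one. The next theorem describes what is possible below this threshold. Put
\[
\Lambda=S(1+m)(\log\kappa)^2(\log n)^4.
\]

\begin{thm}\label{thm3}
Under assumptions (a)--(c), let $O$ be a pattern independent of the data.
\begin{enumerate}
\item[(i)] For given $2\le\kappa<\infty$, there is a randomized estimator $\widehat\bSig$, computable in polynomial time, such that for every $\bSig\in\cP_\kappa$,
\[
\PP\Big(\tfrac12(\bSig_S)_{OO}\preceq\widehat\bSig_{OO}\preceq4(\bSig_S)_{OO}\Big)\ge1-C\Lambda/n.
\]
\item[(ii)] Suppose that $n\pi\le(1-\varepsilon)S$, and fix $L\ge1$. For every symmetric estimator $\widehat\bSig$ there is $\bSig\in\cP_{n^3}$ such that, with probability at least $(\frac12-o(1))r_n$, some ordered eigenvalue of $\widehat\bSig_{OO}$ is not within a factor $L$ of the corresponding eigenvalue of $(\bSig_S)_{OO}$.
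\end{enumerate}
\end{thm}

\begin{remark}
Running time counts arithmetic operations, Gaussian draws and standard matrix factorizations. The two parts of Theorem \ref{thm3} match up to logarithmic factors when $n^3\le\kappa\le n^C$. We do not determine the exact logarithmic factors, the boundary in the window $n\pi=(1+o(1))S$, or, below that window, the boundary for unbounded $\kappa$ smaller than $n^3$. The upper bounds are proved only for Gaussian populations. The lower bounds apply to every model that contains them, including the independent component model of \cite{CLYZ26}.
\end{remark}

\section{Application}\label{sec3}
\subsection{A polynomial-time test for the independence of two sets of variables}\label{sec31}
The test behind Theorem \ref{thm1}(i) is explicit, but the one behind Theorem \ref{thm1}(ii) requires a non-convex search. Here we give an efficient substitute on $\cP_\kappa$, $2\le\kappa<\infty$.

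\emph{Step 1: splitting.} The last $\lceil\varepsilon n/4\rceil$ observations form the testing part, and the others form the training part. Let $\widehat\bSig_N$ be the sample covariance matrix of the complete copies of $\bx_N$ in the training part. Let $J$ be the set of testing observations in which $\bx_N$ is complete. For a coordinate $y$ of $(2\widehat\bSig_N)^{-1/2}\bx_N$, write $\by=(y_j)_{j\in J}$. Every test in this paper is run for each of the $N$ coordinates, and rejects if one of the runs rejects.

\emph{Step 2: estimating $\bSig_S$.} Let $T=\lceil\log_2\kappa\rceil$, and take $T$ disjoint batches of $n_0=\lfloor n/(2T)\rfloor$ training observations. Stage $t$ produces an estimate $\bA_t$ of $\bSig_S+2^{-t}\bI$ and a set $\cC_t$ of trusted patterns. We start from $\bA_0=\bI$ and the set $\cC_0$ of all patterns.

At stage $t$, define for $O\in\cC_{t-1}$ and symmetric $\bB$
\[
\cT_O\bB=(\bA_{t-1})_{OO}^{-1/2}\,\bB_{OO}\,(\bA_{t-1})_{OO}^{-1/2}.
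\]
Let $J_t$ consist of the $j$ in batch $t$ with $O_j\in\cC_{t-1}$. For symmetric matrices $(\mathbf Y_j)_{j\in J_t}$, let $\LS(\mathbf Y_j)$ be the minimum norm minimizer of $\sum_{j\in J_t}\|\mathbf Y_j-\cT_{O_j}\bB\|_F^2$. Set
\[
\bA_t=\LS(\bz_j\bz_j^T)+2^{-t}\bI,\qquad \bz_j=(\bA_{t-1})_{O_jO_j}^{-1/2}\,\bx_{j,O_j}.
\]
Next draw $\ell=\lceil432\log n\rceil$ independent copies $\bB^*_1,\dots,\bB^*_\ell$ of $\LS(\bg_j\bg_j^T-\bI)$, where the $\bg_j$ are independent standard normal vectors. These simulate the error of the fit. A pattern $O\in\cC_{t-1}$ is kept in $\cC_t$ if
\begin{enumerate}
\item[(A)] any two indices of $O$, equal or not, lie together in some $O_j$, $j\in J_t$;
\item[(B)] $\max_{l\le\ell}\|\cT_O\bB_l^*\|\le h$, where $h=1/(300\log n)$;
\item[(C)] $(\bA_t)_{OO}$ is positive definite.
\end{enumerate}
Membership has to be checked only for the patterns that occur. The estimator of Theorem \ref{thm3}(i) is $\widehat\bSig=\bA_T$.

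\emph{Step 3: testing.} Regress $y_j$ on the vector $\bK_{O_j}(\widehat\bSig)\bx_{j,S}$ by least squares, using the $j\in J$ with $O_j\in\cC_T$. Reject if the sum of squared fitted values exceeds $CS$.

\begin{thm}\label{thm4}
Under assumptions (a)--(c) and for $2\le\kappa<\infty$, this test runs in time polynomial in $n$ and $\log\kappa$, and satisfies \eqref{risk} whenever $r\ge C\Lambda/n$.
\end{thm}

By Theorem \ref{thm1}(ii), the test is optimal up to logarithmic factors when $n\pi\le(1-\varepsilon)S$ and $n^3\le\kappa\le n^C$.

\subsection{Consequences for spiked populations}
In the spiked model of \cite{CLYZ26}, the dimension is proportional to $n$, the norm of $\bSig_S$ is bounded, and $\bSig_N$ carries the spikes. Theorem \ref{thm2} allows any $\bSig_N$ together with $\|\bSig_S\|\le1$. The lower bounds below therefore hold however large the spikes are.

\begin{corollary}\label{cor1}
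Under assumptions (a)--(c), let $S/n\to c_0\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\liminf\pi>c_0$, then $\rho^*(\infty)\asymp n^{-1/2}$.
\item[(ii)] If $\limsup\pi<c_0$, then $\liminf\rho^*(n^3)>0$.
\item[(iii)] If $m\to\infty$, then $\rho^*(n^3)\to1$. More precisely, every test of level $\alpha$ on $\cP_{n^3}$ has power at most $\alpha+o(1)$ along some sequence of alternatives with $\rho\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{thm1}. In (iii) we have $\pi\le e^{-m}\to0$ and $r_n\to1$, so Theorem \ref{thm2} applies.
\end{proof}

This is compatible with the consistency proved in \cite{CLYZ26} for a fixed alternative. It shows that neither that test nor any other can be made uniformly consistent without a restriction on $\bSig_S$ beyond a bound on its norm.

\section{Proof of theoretical results}\label{sec4}
\subsection{Proof of Proposition \ref{pro1} and Theorem \ref{thm1}}\label{sec41}
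We begin with a reduction used for all our tests. Let $\delta'$ be a sufficiently small multiple of $\delta/N$, and use Step 1 of Section \ref{sec31}. With probability $1-o(1)$ we have $\frac12\bSig_N\preceq\widehat\bSig_N\preceq2\bSig_N$. Condition on a training part with this property, including its unobserved entries. Each coordinate $y$ then has variance at most one. With $\bgam=\Cov(\bx_S,y)$ and $\bK_j=\bK_{O_j}(\bSig_S)$, we get
\[
0\le\bgam^T\bK_j\bgam\le\bgam^T\bSig_S^{-1}\bgam\le1.
\]
The sum of $\E\bgam^T\bK_j\bgam$ over the $N$ coordinates is $\tr\{(2\widehat\bSig_N)^{-1}\bGam^T\E[\bK_j]\bGam\}\ge\rho/4$. Each testing observation belongs to $J$ with probability at least $\theta_0^N$. For the best coordinate, Chebyshev's inequality therefore gives
\begin{equation}\label{signal}
\sum_{j\in J}\bgam^T\bK_j\bgam\ge cn\rho
\end{equation}
with probability at least $1-C/(n\rho)$. Given also all the observation indicators, the pairs $(y_j,\bx_{j,S})$, $j\in J$, are independent and Gaussian. This is the setting of Lemmas \ref{lemU} and \ref{lemQ}.

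\subsubsection{Proof of Proposition \ref{pro1}}
Let $U$ and $s$ be as in Lemma \ref{lemU}, and reject if $U>L\sqrt{18S/\delta'}$. Under $H_0$, each run rejects with probability at most $\delta'$. On the event \eqref{signal} we have $s\ge cn\rho/L$. By the lemma and Chebyshev's inequality, the test then rejects with probability at least $1-\delta'$ once $n\rho\ge C_L\sqrt S$. For bounded $\kappa$, take $\bA=\bI$ and $L=\kappa$.

For the lower bound we may reveal all entries. Let $\bSig_N=\bI$ and $\bSig_S=\bI$. Let the first column $\bgam$ of $\bGam$ have independent entries $\pm\sqrt{r/S}$ with fair signs, where $r=c_1\sqrt S/n\le1/2$, and let the other columns vanish. Then $\rho\ge\theta_0r$. For one observation, the likelihood ratios of $\bgam$ and $\bgam'$ have inner product $(1-\bgam^T\bgam')^{-1}$ under $H_0$. The second moment of the likelihood ratio of the mixture is thus
\[
\E(1-\bgam^T\bgam')^{-n}\le\E\exp\Big(2c_1S^{-1/2}\Big|\sum_{i\le S}\epsilon_i\Big|\Big),
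\]
where the $\epsilon_i$ are independent signs. This tends to one as $c_1\to0$, uniformly in $S$. For small $c_1$, the total variation distance is therefore below $1-\delta$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm1}}
The lower bounds follow from Proposition \ref{pro1} and Theorem \ref{thm2}.

In case (i), the expected number of complete copies of $\bx_S$ in the training part is at least $(1+\varepsilon/2)S-1$. With probability $1-o(1)$ there are at least $(1+\varepsilon/4)S$ of them. By Lemma \ref{lemS}(i), their sample covariance matrix $\bA$ satisfies $L^{-1}\bSig_S\preceq\bA\preceq L\bSig_S$ with probability $1-o(1)$, where $L$ depends only on $\varepsilon$. Now use the test of Proposition \ref{pro1}.

For the upper bound in (ii) we may assume $n\ge8S$, since otherwise the bound exceeds one. Consider the first $4S$ copies of $\bx_S$. Let $D$ be their total number of missing entries, so that $\E D=4Sm$. For $\bz\in\R^D$, let $\bA(\bz)$ be the sample covariance matrix obtained by filling these entries with $\bz$. Whenever $\bA(\bz)$ is positive definite, define for $\bu\in\R^S$
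\[
\bv(\bz,\bu)=\big(\bu^T\bK_{O_j}(\bA(\bz))\,\bx_{j,S}\big)_{j\in J},
\qquad\text{and put}\qquad
Q=\sup_{\bz,\bu}\frac{(\by^T\bv(\bz,\bu))^2}{\|\bv(\bz,\bu)\|^2},
\]
with $0/0=0$. We reject if $Q>C_1(D+S)\log n$.

Under $H_0$, condition also on all copies of $\bx_S$. Multiply $\bv$ by the positive number $\prod_{j\in J}\det\bA(\bz)_{O_jO_j}$. This keeps its direction and turns its coordinates into polynomials $P_j$ of degree at most $2nS$ in the $D+S$ variables $(\bz,\bu)$. Consider the polynomials
\[
P_j\quad\text{and}\quad n^2P_j^2-l^2\sum_{i\in J}P_i^2,\qquad j\in J,\ 1\le l\le n.
\]
By Lemma \ref{lemS}(ii), they have at most $n^{C(D+S)}$ sign vectors. The sign vector determines each coordinate of $\bv/\|\bv\|$ within $1/n$. The directions of $\bv$ therefore have an $n^{-1/2}$-net of unit vectors of size $n^{C(D+S)}$. The entries of $\by$ are independent centred normal variables of variance at most one, so
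\[
\E\sqrt Q\le\sqrt{2\log(2n^{C(D+S)})}+1.
\]
For large $C_1$, each run rejects with probability at most $\delta'$.

Under the alternative, let $\bz^*$ be the true values of the missing entries. By Lemma \ref{lemS}(i), $\frac1{16}\bSig_S\preceq\bA(\bz^*)\preceq16\bSig_S$ with probability $1-o(1)$. Apply Lemma \ref{lemQ} to $\bv(\bz^*,\bgam)$ and use \eqref{signal}. This gives $Q\ge cn\rho$ with probability at least $1-\delta'-C/(n\rho)-o(1)$. Also $D\le4Sm/\delta'$ with probability at least $1-\delta'$. Hence \eqref{risk} holds on $\cP_\infty$ for $nr\ge CS(1+m)\log n$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}\label{sec42}
Let $y$ be the first coordinate of $\bSig_N^{-1/2}\bx_N$. We place disjoint blocks inside $\bx_S$. A fully observed block reveals a small multiple of $y$ plus an unknown linear function of a $k$-dimensional vector $\bff$, where $k\asymp S$. Each block is fully observed fewer than $k$ times, so its linear function can absorb the contribution of $y$.

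\emph{Step 1: the blocks.} Order the coordinates so that $\theta_1\ge\dots\ge\theta_S$. Put $U=\{1,\dots,\lfloor S/2\rfloor\}$ and $q=\theta_0S/(20n)$. Run through the coordinates outside $U$, and close a block whenever the product of its $\theta_i$ first becomes at most $q$. Suppose that $d_0$ blocks are closed. Each block, and the remainder, has product greater than $\theta_0q$. Hence
\begin{equation}\label{count}
\frac m2\le\sum_{i\notin U}\log\frac1{\theta_i}\le(d_0+1)\log\frac1{\theta_0q}.
\end{equation}

If $d_0\ge1$, we use the \emph{coded design}. Its blocks $I_1,\dots,I_d$, $d=d_0$, are those just formed, and $k=\lfloor\theta_0S/8\rfloor$. We also fix a $|U|\times k$ matrix $\bM$ with $\|\bM\|\le2$ whose rows in $O\cap U$ form a matrix $\bM_O$ with
\begin{equation}\label{code}
\bM_O^T\bM_O\succeq c\,\bI_k
\end{equation}
with probability $1-o(1)$. Such a matrix exists by Fubini's theorem. Indeed, $|O\cap U|\ge2k$ with probability $1-o(1)$, and Lemma \ref{lemS}(i) applies to a matrix with independent $N(0,1/S)$ entries.

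If $d_0=0$, then $\prod_{i\in U}\theta_i\ge\prod_{i\notin U}\theta_i>q$, and we use the \emph{plain design}. It has $d=1$ and $I_1=\{1,\dots,k+1\}$, the longest initial segment whose product exceeds $q$. This segment contains $U$. Either $k+1=S$ and its product is $\pi$, or its product is at most $q/\theta_0=S/(20n)$.

Write $q_b=\prod_{i\in I_b}\theta_i$. By \eqref{count} and the hypothesis on $n\pi$, both designs satisfy
\begin{gather}
k\ge cS,\qquad nq_b\le(1-\varepsilon/2)k,\label{hide}\\
q_b\ge\theta_0q,\qquad d\ge c\Big(1+\frac m{\log(en/S)}\Big).\label{show}
\end{gather}
Call $O$ \emph{informative} if it contains a block and, in the coded design, satisfies \eqref{code}. These two requirements concern disjoint sets of coordinates. By \eqref{show},
\begin{equation}\label{inform}
\PP(O\text{ is informative})\ge(1-o(1))(1-e^{-\theta_0qd})\ge(1-o(1))r_n.
\end{equation}

\emph{Step 2: the populations.} Put
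\[
\sigma=\frac1{\sqrt S\log S},\qquad\eta=\frac1{\sqrt{nS}(\log S)^2},\qquad\eta_0=\frac\eta{\log S},\qquad\omega_b=|I_b|^{-1/2}.
\]
Let $\ba_1,\dots,\ba_d$ be independent $N(\mathbf 0,\sigma^2\bI_k)$ vectors, and let $\ba$ be the matrix with these columns. Let $\Omega$ be the event that $\|\ba\|\le1$ and that all entries of $\ba$ are at most $1/(2\sqrt S)$ in absolute value. Then $\PP(\Omega)\to1$.

Let $i_b$ be the last index of $I_b$, and let the $g_i$ be independent standard normal variables, independent of $\bx_N$. In the plain design, set $\bff=(g_1,\dots,g_k)^T$. In the coded design, let $\bff\sim N(\mathbf 0,\bI_k)$ be independent of everything else, and set $\bw_U=\bM\bff$. In both designs, for $\chi\in\{0,1\}$, set
\begin{equation}\label{share}
w_{i_b}=\omega_b\sum_{i\in I_b\setminus\{i_b\}}g_i+\ba_b^T\bff+\chi\eta y,\qquad b\le d,
\end{equation}
and $w_i=g_i$ for every coordinate not yet defined. Finally, let $\bx_S=(\bw+\eta_0\mathbf e)/7$, where $\mathbf e$ is an independent standard normal vector. The two priors correspond to $\chi=0$ and $\chi=1$, with $\ba$ drawn conditionally on $\Omega$.

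For $\chi=0$ we have $\bGam=\mathbf 0$. On $\Omega$, the vector $\bw+\eta_0\mathbf e$ is the image of a standard normal vector under a sum of at most six linear maps. One has norm at most $2$ and the others have norm at most $1$. Thus $(\eta_0^2/49)\bI\preceq\bSig_S\preceq\bI$, and $\bSig\in\cP_{n^3}$.

Let $\chi=1$ and let $O\supset I_b$ be informative. Then $\bff$ is a linear function of $\bw_O$ with bounded norm. By \eqref{share}, $\eta y=\bu^T\bw_O$ for some $\bu$ with $\|\bu\|\le C$. So $7\bu^T\bx_O/\eta$ predicts $y$ with mean square error at most $C\eta_0^2/\eta^2=o(1)$. Together with \eqref{inform}, this gives $\rho\ge(1-o(1))r_n$.

\emph{Step 3: the distance between the mixtures.} Conditioning on $\Omega$ changes each mixture by $o(1)$, and the passage from $\bw$ to $\bx_S$ is the same for both values of $\chi$. We may therefore use the unconditioned law of $\ba$, and take as data the patterns, all $\bx_{j,N}$, and the observed entries of $\bw_1,\dots,\bw_n$.

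Let $V_b=\{j:I_b\subset O_j\}$. By \eqref{hide} and Bernstein's inequality, $|V_b|\le(1-\varepsilon/4)k$ for all $b$ with probability $1-o(1)$. Fix patterns with this property. Call a pair $(b,j)$ \emph{masked} if $j\notin V_b$ and $i_b\in O_j$. For each masked pair choose one $i\in I_b\setminus O_j$, and call $g_{ij}$ its pad. Let $\cG$ be the collection of all $\bx_{j,N}$, all $g_{ij}$ other than the pads and, in the coded design, all $\bff_j$. It is independent of $\ba$, and its law does not depend on $\chi$. The data are a function of $\cG$ and of those $w_{i_bj}$ for which $j\in V_b$ or $(b,j)$ is masked.

For $j\in V_b$, the vector $\bff_j$ is determined by $\cG$ in both designs. Let $\bzeta_b$ be the minimum norm solution of
\[
\bzeta_b^T\bff_j=y_j,\qquad j\in V_b.
\]
The formula for the mean of an inverse Wishart matrix gives $\E\|\bzeta_b\|^2=|V_b|/(k-|V_b|-1)\le C$. Put $\ba_b'=\ba_b+\chi\eta\bzeta_b$. We compare the joint laws of $\cG$, $\ba'$ and the data.

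Given $\cG$, the two laws of $\ba'$ are Gaussian shifts of each other. Their total variation distance is at most $\eta\sigma^{-1}(\sum_b\|\bzeta_b\|^2)^{1/2}$, whose mean is at most $C\eta\sqrt d/\sigma\le C/\log S$.

Now condition on $\cG$ and $\ba'$. For $j\in V_b$, we have $w_{i_bj}=\omega_b\sum_{i\in I_b\setminus\{i_b\}}g_{ij}+\ba_b'^T\bff_j$ for both values of $\chi$. For the masked pairs, the $w_{i_bj}$ are independent normal variables, each driven by its own pad. Write $\bff_j^\circ=\E[\bff_j\mid\cG]$. The two means differ by $\eta(y_j-\bzeta_b^T\bff_j^\circ)$. The standard deviation is $\omega_b$ in the coded design. In the plain design it is $|\omega_1+a_{1i}|$, where $a_{1i}$ is the entry of $\ba_1$ at the index of the pad. So the two standard deviations differ by at most $\eta\|\bzeta_b\|$, and for $\chi=1$ the standard deviation is at least $\omega_b/2$ on $\Omega$.

The squared Hellinger distance between $N(\mu_0,s_0^2)$ and $N(\mu_1,s_1^2)$ is at most $C\{(\mu_0-\mu_1)^2+(s_0-s_1)^2\}/s_1^2$, and it is subadditive over independent coordinates. Averaged under $\chi=1$, the conditional total variation distance is thus at most
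\[
\PP(\Omega^c)+C\eta\Big(\sum_b|I_b|\sum_{j\notin V_b}\E\big[(y_j-\bzeta_b^T\bff_j^\circ)^2+\|\bzeta_b\|^2\big]\Big)^{1/2}\le o(1)+C\eta\sqrt{nS}=o(1).
\]
Here we used that $\bzeta_b$ is independent of observation $j$ when $j\notin V_b$. This proves the first assertion.

Of the two conditions on the design, Step 3 used only \eqref{hide}. For the assertion on $R^2$, take the plain design with $k+1=S$, which satisfies \eqref{hide}. The prediction bound of Step 2, applied to the full pattern, gives $R^2\ge1-o(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3} and Theorem \ref{thm4}}
\subsubsection{Proof of Theorem \ref{thm3}(i)}
We may assume $n\ge4T$, since otherwise $C\Lambda\ge n$. Put $\bSig^{(t)}=\bSig_S+2^{-t}\bI$. Call $O$ \emph{accurate at stage $t$} if
\[
\tfrac12\bSig^{(t)}_{OO}\preceq(\bA_t)_{OO}\preceq2\bSig^{(t)}_{OO}.
\]
Every pattern is accurate at stage $0$. Since $\bSig_S\preceq\bSig^{(T)}\preceq2\bSig_S$, accuracy at stage $T$ implies the inequalities in the theorem. We show that the trusted patterns are accurate, and then that few patterns are discarded.

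\emph{Trusted patterns are accurate.} Fix $t$ and an observation $i$ outside the first $t$ batches. Condition on all patterns and on the first $t-1$ stages. Suppose that $O=O_i\in\cC_{t-1}$ satisfies (A), and that $O$ and all $O_j$, $j\in J_t$, are accurate at stage $t-1$.

Condition (A) says that $\cT_O$ vanishes on the common kernel of the $\cT_{O_j}$, $j\in J_t$. As $\E\bz_j\bz_j^T=\cT_{O_j}\bSig_S$, it follows that
\[
\bE:=\cT_O(\bA_t-\bSig^{(t)})=\cT_O\LS(\bz_j\bz_j^T-\E\bz_j\bz_j^T).
\]
We have $\Cov(\bz_j)\preceq2\bI$. Adding an independent Gaussian vector to $\bz_j$ therefore produces $\sqrt2\,\bg_j$ with $\bg_j$ standard normal. Then $\E[2(\bg_j\bg_j^T-\bI)\mid\bz_j]=\bz_j\bz_j^T-\E\bz_j\bz_j^T$. Let $v^2=\E\|\cT_O\bB_1^*\|^2$. Jensen's inequality and Lemma \ref{lemS}(iii) give
\[
(\E\|\bE\|^s)^{1/s}\le2(\E\|\cT_O\bB^*_1\|^s)^{1/s}\le2sv,\qquad s\ge2.
\]
If $v<2h$, take $s=3\log n$ to get $\PP(\|\bE\|>1/8)\le(8/25)^s\le n^{-3}$. If $v\ge2h$, the bound $\E\|\cT_O\bB_1^*\|^4\le81v^4$ and the Paley--Zygmund inequality give $\PP(\|\cT_O\bB_1^*\|>h)\ge1/144$. In that case (B) holds with probability at most $n^{-3}$. In both cases, the probability that (B) holds and $\|\bE\|>1/8$ is at most $n^{-3}$.

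If $\|\bE\|\le1/8$, then
\[
\pm(\bA_t-\bSig^{(t)})_{OO}\preceq\tfrac18(\bA_{t-1})_{OO}\preceq\tfrac14\bSig^{(t-1)}_{OO}\preceq\tfrac12\bSig^{(t)}_{OO}.
\]
So $O$ is accurate at stage $t$, and (C) holds. By induction and a union bound over $t$ and $i$, the following event $\mathcal E$ has probability at least $1-1/n$: for all $t$ and all $i$ outside the first $t$ batches, if $O_i\in\cC_{t-1}$ satisfies (A) and (B), then it lies in $\cC_t$ and is accurate at stage $t$.

\emph{Few patterns are discarded.} Fix $t$ and a testing observation $i$, and condition on the first $t-1$ stages. The patterns of batch $t$, together with $O_i$, are $n_0+1$ independent and identically distributed sets. Let $J'$ index those that lie in $\cC_{t-1}$. Let $\mathcal E_t$ be the event that all of these are accurate at stage $t-1$. This event is symmetric in the $n_0+1$ patterns and contains $\mathcal E$.

Under (A), the matrix $\cT_O\LS(\cdot)$ is the same for every least squares minimizer. It is therefore unchanged if we reparametrize $\bB$ as $(\bSig^{(t-1)})^{1/2}\bB(\bSig^{(t-1)})^{1/2}$. After this change, $\cT_{O_j}\bB=\bW_j\bB\bW_j^T$, and on $\mathcal E_t$ we have $\frac12\bI\preceq\bW_j\bW_j^T\preceq2\bI$. So Lemma \ref{lemL} applies to $J'$, with $\bar m$ the largest number of missing entries among the $n_0+1$ patterns. Each such number has exponential moment at most $e^{(e-1)m}$, which gives $\E\bar m\le2m+\log n$.

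For $j\in J'$, let $v_j$ be as in Lemma \ref{lemL}. Let $p_j$ be the probability, over the simulated matrices, that $O_j$ fails (A) or (B) when the other $n_0$ patterns serve as the batch. Put $p_j=0$ for $j\notin J'$. By Markov's inequality, $p_j\le\ell h^{-2}\min(1,v_j^2)$. Conditions (A) and (B) do not involve the values observed in batch $t$. Exchangeability of the patterns now gives
\[
\PP(\mathcal E,\ O_i\in\cC_{t-1}\setminus\cC_t)\le\E[1_{\mathcal E_t}p_i]=\frac{\E[1_{\mathcal E_t}\sum_jp_j]}{n_0+1}\le\frac{CS(1+m)(\log n)^4}{n_0+1}.
\]
Sum over $t\le T$ and use $n_0+1\ge n/(2T)$ to obtain
\begin{equation}\label{lost}
\PP(\mathcal E,\ O_i\notin\cC_T)\le C\Lambda/n.
\end{equation}
The pattern $O_i$ is independent of $\widehat\bSig$, so this proves the assertion. Each stage solves $\ell+1$ least squares problems in $S(S+1)/2$ unknowns and checks at most $n$ patterns, which takes polynomial time. \hfill$\square$

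\subsubsection{Proof of Theorem \ref{thm3}(ii)}
Use the two priors of Section \ref{sec42}, and fix an informative pattern $O$. Let $\mathcal B$ be the set of $b$ with $I_b\subset O$. Put $\nu=1$ in the plain design, and $\nu=|O\cap U|-k+|\mathcal B|$ in the coded design. We claim that the $\nu$-th smallest eigenvalue of $(\bSig_S)_{OO}$ equals $\eta_0^2/49$ if $\chi=0$, and is at least $c\eta^2$ if $\chi=1$.

For $\chi=0$, the entries of $\bw_O$ satisfy $\nu$ independent linear relations, which proves the first half. Let $\chi=1$, let $\bu$ be supported on $O$, and put $\tau^2=\Var(\bu^T\bw)$. In the plain design,
\[
\tau^2=\sum_{i\le k}\{u_i+(\omega_1+a_{1i})u_{k+1}\}^2+\eta^2u_{k+1}^2+\sum_{i>k+1}u_i^2\ge c\eta^2\|\bu\|^2.
\]

In the coded design, fix $b_0\in\mathcal B$. Require that $\bu_{O\cap U}$ lie in the range of $\bM_O$, and that $u_{i_b}=0$ for $b\in\mathcal B\setminus\{b_0\}$. These conditions define a subspace of codimension $\nu-1$. The number $\tau^2$ is the sum of the squared coefficients of the $g_i$, of $\bff$ and of $y$ in $\bu^T\bw$. If $b\notin\mathcal B$, then either $u_{i_b}=0$ or some $g_i$ with $i\in I_b\setminus O$ has coefficient $\omega_bu_{i_b}$. By the Cauchy--Schwarz inequality,
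\[
\sum_{b\notin\mathcal B}|u_{i_b}|\le\tau\sqrt S\le\tau/\eta.
\]
The coefficient of $y$ is $\eta\sum_bu_{i_b}$, so $\sum_b|u_{i_b}|\le3\tau/\eta$. The coefficient of $g_i$ is $u_i$ or $u_i+\omega_bu_{i_b}$, and that of $\bff$ is $\bM_O^T\bu_{O\cap U}+\sum_bu_{i_b}\ba_b$. With \eqref{code}, these give $\|\bu\|\le C\tau/\eta$. The min-max principle proves the claim.

Since $\eta/\eta_0\to\infty$, an estimate of this eigenvalue that is correct within a factor $L$ identifies $\chi$ by comparison with $\eta\eta_0$. By Theorem \ref{thm2}, the probabilities of failure under the two priors add up to at least $1-o(1)$, uniformly over informative $O$. Average over $O$ and use \eqref{inform}. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm4}}
Use the reduction of Section \ref{sec41}. The statistic is the squared length of the projection of $\by$ on a subspace of dimension at most $S$. Under $H_0$, this subspace is conditionally independent of $\by$, so the statistic has mean at most $S$. Markov's inequality controls the size.

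If $C\Lambda\ge n$, the alternative is empty. Otherwise, by \eqref{lost}, with probability at least $1-\delta'-1/n$ the event $\mathcal E$ holds and at most $C\Lambda$ testing patterns lie outside $\cC_T$. Each term in \eqref{signal} is at most one. If $n\rho$ is a sufficiently large multiple of $\Lambda$, the trusted patterns therefore contribute at least $cn\rho/2$ to that sum. Lemma \ref{lemQ} with $L=4$, applied to these observations, shows that the statistic is at least a constant multiple of $n\rho$ with probability at least $1-\delta'-C/(n\rho)$. This exceeds the threshold, because $\Lambda\ge S$. \hfill$\square$

\section{Some lemmas}\label{sec5}
The first lemma lists the standard facts used in the proofs.

\begin{lemma}\label{lemS}
\begin{enumerate}
\item[(i)] {\rm(\cite[Theorem II.13]{DS01})} For $l\ge k$, the singular values of an $l\times k$ standard normal matrix lie in $[\sqrt l-\sqrt k-t,\sqrt l+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$.
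\item[(ii)] {\rm(\cite{War68,GJ95})} A list of $M$ real polynomials of degree at most $d$ in $v$ variables has at most $(8edM)^v$ sign vectors in $\{-1,0,1\}^M$.
\item[(iii)] If $\bF$ is a matrix whose entries are centred quadratic forms in a standard normal vector, then $(\E\|\bF\|^s)^{1/s}\le(s-1)(\E\|\bF\|^2)^{1/2}$ for $s\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (iii)]
The Ornstein--Uhlenbeck semigroup satisfies $P_t\bF=e^{-2t}\bF$ and $\|P_t\bF\|\le P_t\|\bF\|$. By Nelson's theorem \cite[Chapter 5]{Jan97}, $P_t$ is a contraction from $L^2$ to $L^s$ when $e^{2t}=s-1$.
\end{proof}

In the next two lemmas, $(y_j,\bx_{j,S})$ are independent copies of a centred Gaussian pair with $\Var y\le1$ and $\Cov(\bx_S,y)=\bgam$. The patterns are fixed, and $\bK_j=\bK_{O_j}(\bSig_S)$.

\begin{lemma}\label{lemU}
Let $L^{-1}\bSig_S\preceq\bA\preceq L\bSig_S$. Put $\widehat\bK_j=\bK_{O_j}(\bA)$, $\bG=\sum_j\widehat\bK_j$, $s=\bgam^T\bG\bgam$, and
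\[
\bW=(\bG+2L^2\bA^{-1})^{-1},\qquad\bxi_j=y_j\widehat\bK_j\bx_{j,S},\qquad U=\sum_{j\ne l}\bxi_j^T\bW\bxi_l.
\]
Then $\E U\ge s/2-2L^3$ and $\Var U\le18L^2S+36Ls$. If $\bgam=\mathbf 0$, then $\E U=0$.
\end{lemma}
\begin{proof}
Change coordinates so that $\bSig_S=\bI$. Then $\|\bgam\|\le1$, $\widehat\bK_j\preceq\bA^{-1}\preceq L\bI$ and $\bW\preceq\bI/(2L)$. We have $\bmu_j:=\E\bxi_j=\widehat\bK_j\bgam$ and $\Cov(\bxi_j)\preceq3\widehat\bK_j^2\preceq3L\widehat\bK_j$. Moreover,
\[
\sum_j\bmu_j^T\bW\bmu_j\le s/2,\qquad\bG-2L^2\bA^{-1}\preceq\bG\bW\bG\preceq\bG,\qquad\bW\bG\bW\preceq\bW.
\]
Since $\E U=\bgam^T\bG\bW\bG\bgam-\sum_j\bmu_j^T\bW\bmu_j$, the statements on the mean follow. Next,
\[
U-\E U=\sum_{j\ne l}(\bxi_j-\bmu_j)^T\bW(\bxi_l-\bmu_l)+2\sum_j(\bxi_j-\bmu_j)^T\bW(\bG\bgam-\bmu_j).
\]
The two terms are uncorrelated. The first has variance at most $18L^2\tr\{(\bW\bG)^2\}\le18L^2S$. The second has variance at most $24L(\bgam^T\bG\bW\bG\bgam+\sum_j\bmu_j^T\bW\bmu_j)\le36Ls$.
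\end{proof}

\begin{lemma}\label{lemQ}
Let $L^{-1}\bK_j\preceq\widehat\bK_j\preceq L\bK_j$, $v_j=\bgam^T\widehat\bK_j\bx_{j,S}$ and $s=\sum_j\bgam^T\bK_j\bgam>0$. For $\delta'\in(0,1)$,
\[
\PP\Big(\frac{(\by^T\bv)^2}{\|\bv\|^2}\ge\frac{\delta's}{4L^2}\Big)\ge1-\delta'-\frac{12L^2}s.
\]
\end{lemma}
\begin{proof}
Put $s'=\sum_j\bgam^T\widehat\bK_j\bgam\ge s/L$. Then $\E\by^T\bv=s'$. Since $\widehat\bK_j\bSig_S\widehat\bK_j\preceq L\widehat\bK_j$, we have $\E\|\bv\|^2\le Ls'$ and $\Var(\by^T\bv)\le3Ls'$. Thus $\by^T\bv\ge s'/2$ and $\|\bv\|^2\le Ls'/\delta'$, except with probability at most $12L/s'+\delta'$.
\end{proof}

The last lemma is the reason why the efficient estimator pays for about $Sm$ parameters, although it fits $S(S+1)/2$ of them.

\begin{lemma}\label{lemL}
For $j\le k$, let $\bW_j$ have $S$ columns and at least $S-\bar m$ rows, with $\frac12\bI\preceq\bW_j\bW_j^T\preceq2\bI$. Put $\cT_j\bB=\bW_j\bB\bW_j^T$ for symmetric $\bB$, and let $\bg_j$ be independent standard normal vectors. Let $\widehat\bB_i$ minimize $\sum_{j\ne i}\|\bg_j\bg_j^T-\bI-\cT_j\bB\|_F^2$. Put $v_i^2=\E\|\cT_i\widehat\bB_i\|^2$ if $\cT_i$ vanishes on $\bigcap_{j\ne i}\ker\cT_j$, and $v_i=\infty$ otherwise. Then, for an absolute constant $C$,
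\[
\sum_{i\le k}\min(1,v_i^2)\le CS(1+\bar m).
\]
\end{lemma}
\begin{proof}
We may assume $k\ge128S$. Let $\bP_j$ be the projection on the row space of $\bW_j$, and let $\cA=\sum_{j\le k}\cT_j^*\cT_j$. Then $\|\cT_j\bB\|_F\le2\|\bB\|_F$ and
\[
4\|\cT_j\bB\|_F^2\ge\|\bP_j\bB\bP_j\|_F^2\ge\|\bB\|_F^2-2\|(\bI-\bP_j)\bB\|_F^2.
\]
The matrix $k^{-1}\sum_j(\bI-\bP_j)$ has trace at most $\bar m$. Its eigenvectors with eigenvalue at most $1/4$ therefore span a space of codimension at most $4\bar m$. If the range of $\bB$ lies in this space, then $\langle\bB,\cA\bB\rangle\ge k\|\bB\|_F^2/8$. Hence $\cA$ has at most $4\bar mS$ eigenvalues below $k/8$.

Write $\cA^+=\cH+\cZ$, where $\cH$ comes from the eigenvalues that are at least $k/8$, and $\cZ$ from the other nonzero eigenvalues. The numbers $\tau_i=\tr(\cT_i\cZ\cT_i^*)$ satisfy $\sum_i\tau_i=\tr(\cZ\cA)\le4\bar mS$. It is thus enough to show that $v_i^2\le C(S/k+\tau_i)$ whenever $\tau_i\le1/4$.

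For such $i$, the operator $\cL=\cT_i\cA^+\cT_i^*$ has norm at most $32/k+\tau_i\le1/2$. If $\cT_j\bB=\mathbf 0$ for all $j\ne i$, then $\cT_i\bB=\cT_i\cA^+\cA\bB=\cL\cT_i\bB$, and so $\cT_i\bB=\mathbf 0$. Thus $v_i$ is finite. Put $\boldsymbol\Xi=\sum_{j\ne i}\cT_j^*(\bg_j\bg_j^T-\bI)$. The normal equations read $\cA\widehat\bB_i=\boldsymbol\Xi+\cT_i^*\cT_i\widehat\bB_i$. Applying $\cT_i\cA^+$ and solving gives
\begin{equation}\label{three}
\cT_i\widehat\bB_i=\cT_i\cH\boldsymbol\Xi+\cT_i\cZ\boldsymbol\Xi+(\mathrm{Id}-\cL)^{-1}\cL\,\cT_i\cA^+\boldsymbol\Xi.
\end{equation}

The covariance operator of $\boldsymbol\Xi$ is at most $2\cA$. The expected squared Frobenius norm of the second term is therefore at most $2\tau_i$. By the triangle inequality for the Schatten $3$-norm, that of the third term is at most
\[
8\tr\cL^3\le32\{S^2(32/k)^3+\tau_i^3\}\le C(S/k+\tau_i).
\]

For the first term and a unit vector $\bu$,
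\[
\bu^T(\cT_i\cH\boldsymbol\Xi)\bu=\sum_{j\ne i}(\bg_j^T\bU_j\bg_j-\tr\bU_j),\qquad\bU_j=\cT_j\cH\cT_i^*(\bu\bu^T),\qquad\|\bU_j\|_F\le32/k.
\]
By Bernstein's inequality for Gaussian quadratic forms, this exceeds $C(\sqrt{t/k}+t/k)$ in absolute value with probability at most $2e^{-t}$. A union bound over a $1/4$-net of the sphere with at most $9^S$ points gives $\E\|\cT_i\cH\boldsymbol\Xi\|^2\le CS/k$. Inserting the three bounds in \eqref{three} finishes the proof.
\end{proof}

\end{document}
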